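\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\xA}{\mathcal{A}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xa}{\mathbf{a}}
\newcommand{\xX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Multi-Armed Bandits with Linear Rewards:\\
A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bandit problem with linear rewards, a very large number of arms
may depend on only $N$ random variables with unknown means. Gai,
Krishnamachari and Jain proved that the regret of their LLR policy is
logarithmic in time and polynomial in $N$. Their analysis and its
later simplifications handle the random number of observations of a
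variable by applying a tail bound to every value that number could
take. We give a proof that needs neither the tail bound nor the
enumeration. It bounds one exponential moment of the estimates the
policy actually holds, and then sums one inequality over time. The
proof is self-contained and applies to the unmodified policy. It gives
the original logarithmic term with its exact constant, together with a
smaller additive term.
\end{abstract}

\section{Introduction}\label{sec:intro}

A player in a multi-armed bandit problem chooses repeatedly among arms
whose mean rewards must be learned by trying them. In network
optimization an arm is typically a matching, a path or a spanning
tree. There are then exponentially many arms, but each reward is a
linear combination of the same $N$ edge weights.

For this setting, Gai, Krishnamachari and Jain~\cite{Gai} proposed the
policy Learning with Linear Rewards (LLR). Their main result
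\cite[Theorem~2]{Gai} bounds its regret at every finite time $n$ by a
quantity that is logarithmic in $n$ and independent of the number of
arms.

The main obstacle in proving this is that the number $m_i$ of
observations of variable $i$ is random and depends on the observed
values. The Chernoff--Hoeffding bound therefore does not apply
directly to the sample mean $\hat\theta_i$. The usual remedy is to
re-index the observations, bound both tails at each fixed sample size,
and take a union bound over the sizes.

We show that this detour can be omitted. If $\theta_i$ is the true
mean, one Gaussian integral gives
\[
 \E\, e^{m_i(\hat\theta_i-\theta_i)^2}\le\sqrt t
\]
at time $t$, with the random $m_i$ left in place. An estimate that
misses by more than the exploration bonus of LLR makes the same
exponential exceed $t^2$. Since $\sum_t \sqrt t/t^2$ converges, such
misses cost only a constant. The remaining mistakes are counted by the
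pigeonhole principle.

Section~\ref{sec:related} compares this argument with earlier ones.
Sections~\ref{sec:formulation} and~\ref{sec:policy} recall the model
and the policy. The whole proof is in Section~\ref{sec:regret}.
Section~\ref{sec:tighter}, which the main theorem does not need,
derives a tighter bound from the same inequalities, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Auer \emph{et al.}~\cite{Auer} gave the finite-time analysis of UCB1
for independent arms. Gai \emph{et al.}~\cite{Gai} carry that analysis
over to linear rewards. They attach an auxiliary counter to each
variable and enumerate the sample sizes of all variables in the played
and optimal arms jointly. With at most $L$ variables in an arm, this
gives up to $t^{2L}$ terms at time $t$, each split into three cases.

Chen \emph{et al.}~\cite{Chen13,Chen16} study the closely related CUCB
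policy. They keep the counters, but enumerate sample sizes one
variable at a time, which leaves $Nt$ terms. Adapted to the bonus of
LLR, theirs is the simplest earlier proof of the theorem that we know.
Kveton \emph{et al.}~\cite{Kveton} count with the observation numbers
themselves, and reach the optimal order of regret through an infinite
cascade of events. Wang and Chen~\cite{Wang} replace the cascade by
reverse amortization. Our comparison of the played and optimal
indices, and our pigeonhole count, are standard steps from this line
of work.

Our simplification lies in the probabilistic part, which has the same
structure in all these papers. Starting from Hoeffding's bound on a
moment generating function~\cite{Hoeffding}, it requires one to
\begin{enumerate}
\item show, or build into the model, that the first $s$ adaptively
collected observations of a variable form an i.i.d.\ sample;
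\item derive upper and lower tail bounds for each fixed $s$;
\item return to the random sample size by a union bound over $s$.
\end{enumerate}
From the same starting point, Lemma~\ref{lem:moment} replaces all
three steps, and its proof is about as long as that of step 2 alone.

The technique in that lemma is the method of mixtures of
Robbins~\cite{Robbins}. The integral is the one used by de la Pe\~na
\emph{et al.}~\cite[Theorem~2.1]{Pena}, and we claim no novelty for
it. Abbasi-Yadkori \emph{et al.}~\cite{Abbasi} use the method to design
bandit policies with new confidence sets. Degenne and
Perchet~\cite{Degenne} combine it with peeling to analyze a different
combinatorial policy. Our observation is that the original LLR bonus
is wide enough for a crude form of the method, with no peeling and no
tuning, to give the theorem of~\cite{Gai} with its constants.

Krishnamurthy~\cite{Krishnamurthy} has recently given a short common
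treatment of several optimistic policies. It takes concentration
uniformly over sample sizes as a hypothesis, and its bounds are sums
over arms, so it does not give the result considered here.

\section{Problem Formulation}\label{sec:formulation}

Let $\xX(1),\xX(2),\dots$ be i.i.d.\ random vectors in $[0,1]^N$ with
unknown mean $(\theta_1,\dots,\theta_N)$. The coordinates of a vector
may be dependent. The arms form a finite set
$\xF\subset[0,\infty)^N$. The support of an arm $\xa$ is
$\xA_\xa=\{i:a_i\ne0\}$, and each $i$ belongs to some support.

In slot $t$ the player chooses an arm $\xa(t)$ on the basis of the
past. Write $\xA_t$ for its support. The player earns
$\sum_i a_i(t)X_i(t)$ and observes $X_i(t)$ for each $i\in\xA_t$.

Let $\xa^*$ be an arm with the largest mean reward
$\theta^*=\sum_i a_i^*\theta_i$. The gap of an arm $\xa$ is
$\Delta_\xa=\theta^*-\sum_i a_i\theta_i$. Since $\xa(t)$ is independent
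of $\xX(t)$, the regret after $n$ slots is
\begin{equation}\label{eq:regret}
 \mathfrak R_n
 = n\theta^*-\E\sum_{t=1}^n\sum_{i=1}^N a_i(t)X_i(t)
 = \E\sum_{t=1}^n\Delta_{\xa(t)} .
\end{equation}
We assume that some gap is positive, as the regret is otherwise zero.
The smallest and largest positive gaps are $\Delta_{\min}$ and
$\Delta_{\max}$. There may be several optimal arms.

\section{Policy Design}\label{sec:policy}

Algorithm~\ref{alg:llr} is the LLR policy of~\cite{Gai}, in the
notation of Table~\ref{tab:notation}. The parameter $L$ may be any
upper bound on the size of the supports. This covers both choices made
in~\cite{Gai}, namely $\max_\xa|\xA_\xa|$ and $N$. Ties may be broken
by any rule based on the past.

\begin{algorithm}[ht]
\caption{The LLR policy~\cite{Gai}}\label{alg:llr}
\begin{algorithmic}[1]
\For{$t=1,\dots,N$}
 \State Choose an arm whose support contains $t$.
\EndFor
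\For{$t=N+1,N+2,\dots$}
 \State Choose $\xa\in\xF$ maximizing
 $\sum_i a_i\big(\hat\theta_i(t)+C_i(t)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering\normalsize
\begin{tabular}{|ll|}
\hline
$m_i(t)$: & number of slots $u<t$ with $i\in\xA_u$\\
$\hat\theta_i(t)$: & average of $X_i(u)$ over those slots\\
$C_i(t)$: & the bonus $\sqrt{(L+1)\ln t\,/\,m_i(t)}$\\
$a_{\max}$: & largest coordinate of any arm\\
\hline
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

We omit the argument $t$ from $m_i$, $\hat\theta_i$ and $C_i$ when the
slot is clear. The first loop ensures that
\begin{equation}\label{eq:range}
 1\le m_i\le t-1\qquad\text{for all $i$ and all $t>N$.}
\end{equation}

\section{Analysis of Regret}\label{sec:regret}

\begin{theorem}\label{thm:main}
For every $n\ge1$, the LLR policy satisfies
\begin{equation}\label{eq:main}
 \mathfrak R_n\le
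 \left[\frac{4a_{\max}^2L^2(L+1)N\ln n}{\Delta_{\min}^2}
 +N+2\sqrt N\right]\Delta_{\max}.
\end{equation}
\end{theorem}

Theorem~2 of~\cite{Gai} is this statement with $2\sqrt N$ replaced by
the larger quantity $\frac{\pi^2}{3}LN$. We need one lemma.

\begin{lemma}\label{lem:moment}
For every $i$ and every slot $t>N$,
\[
 \E\,e^{m_i(\hat\theta_i-\theta_i)^2}\le\sqrt t .
\]
\end{lemma}

\begin{IEEEproof}
The function $\psi(x)=\ln\E\,e^{x(X_i(u)-\theta_i)}$ has
$\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a
tilted law on $[0,1]$, so it is at most $1/4$. This gives Hoeffding's
bound $\psi(2\lambda)\le\lambda^2/2$ for every real $\lambda$.

Put $m=m_i$ and $S=m(\hat\theta_i-\theta_i)$. Then
\[
 e^{2\lambda S-m\lambda^2/2}
 =\prod_{u<t}
 e^{\one\{i\in\xA_u\}[2\lambda(X_i(u)-\theta_i)-\lambda^2/2]} .
\]
Given the past and $\xa(u)$, the $u$-th factor has mean at most $1$.
Hence the product has mean at most $1$. By Tonelli's theorem, so does
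its average over a standard normal $\lambda$. Completing the square,
that average is
\[
 \int_{\mathbb R} e^{2\lambda S-(m+1)\lambda^2/2}
 \frac{d\lambda}{\sqrt{2\pi}}
 =\frac{e^{2S^2/(m+1)}}{\sqrt{m+1}}
 \ge\frac{e^{S^2/m}}{\sqrt t},
\]
because $m+1\le2m$ and $m+1\le t$ by~\eqref{eq:range}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $w=2a_{\max}\sqrt{(L+1)\ln n}$ and $\ell=(Lw/\Delta_{\min})^2$.
For $t>N$ set
\[
 Y_t=t^{-2}\sum_{i=1}^N e^{m_i(\hat\theta_i-\theta_i)^2}.
\]
We claim that for $N<t\le n$,
\begin{equation}\label{eq:key}
 \one\{\Delta_{\xa(t)}>0\}
 \le Y_t+\sum_{i=1}^N\one\{i\in\xA_t,\ m_i\le\ell\}.
\end{equation}
We may assume $Y_t<1$. Then $m_i(\hat\theta_i-\theta_i)^2<2\ln t$, so
$|\hat\theta_i-\theta_i|\le C_i$ for every $i$. As arms are
nonnegative and $\xa(t)$ maximizes the index,
\begin{align*}
 \theta^*\le\sum_i a_i^*(\hat\theta_i+C_i)
 &\le\sum_i a_i(t)(\hat\theta_i+C_i)\\
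 &\le\sum_i a_i(t)(\theta_i+2C_i).
\end{align*}
Therefore
\begin{equation}\label{eq:gap}
 \Delta_{\xa(t)}\le w\sum_{i\in\xA_t}m_i^{-1/2}.
\end{equation}
If $m_i>\ell$ for all $i\in\xA_t$, the right side is less than
$Lw/\sqrt\ell=\Delta_{\min}$, which forces $\Delta_{\xa(t)}=0$. This
proves~\eqref{eq:key}.

Now sum~\eqref{eq:key} over $N<t\le n$. In the slots with $i\in\xA_t$,
the values of $m_i$ are distinct positive integers, so each $i$
contributes at most $\ell$. By Lemma~\ref{lem:moment},
\begin{equation}\label{eq:sumY}
 \E\sum_{t>N}Y_t\le N\sum_{t>N}t^{-3/2}
 \le N\!\int_N^\infty\! x^{-3/2}\,dx=2\sqrt N .
\end{equation}
Including the first $N$ slots, the expected number of non-optimal
plays is thus at most $N\ell+N+2\sqrt N$. Each adds at most
$\Delta_{\max}$ to~\eqref{eq:regret}, which gives~\eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
The set $\xF$ may be infinite. It is enough that the maxima defining
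$\xa^*$ and $\xa(t)$ are attained, that the arms are bounded, and that
the positive gaps are bounded away from zero.
\end{remark}

\begin{remark}
Independence over time can be relaxed. The proof needs only that
$X_i(t)$ has conditional mean $\theta_i$ given $\xa(t)$ and the joint
past of all variables and choices. One then defines $\psi$ from the
conditional law.
\end{remark}

\begin{remark}
The cost version in~\cite{Gai} minimizes
$\sum_i a_i(\hat\theta_i-C_i)$. Replacing $C_i$ by $-C_i$ and reversing
the three inequalities before~\eqref{eq:gap} gives~\eqref{eq:gap} for
the excess cost. The bound~\eqref{eq:main} follows as before.
\end{remark}

\section{A Tighter Bound}\label{sec:tighter}

Theorem~\ref{thm:main} charges $\Delta_{\max}$ for every mistake. If
we sum~\eqref{eq:gap} instead, the regret is bounded in terms of its
own square root. This self-bounding device is known from other
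settings~\cite{Jaksch,Zimmert}. Here it gives bounds of the type
proved in~\cite{Kveton,Wang}, with no cascade of events or
amortization.

Let $I$ be the set of variables in the support of some non-optimal
arm. For $i\in I$, let $\delta_i$ be the smallest positive gap of an
arm whose support contains $i$.

\begin{theorem}\label{thm:tight}
For every $n\ge1$, the LLR policy satisfies
$\mathfrak R_n\le\min\{B_1,B_2\}+(N+2\sqrt N)\Delta_{\max}$, where
\begin{align*}
 B_1&=16a_{\max}^2L(L+1)\sum_{i\in I}\frac{\ln n}{\delta_i},\\
 B_2&=4a_{\max}\sqrt{L(L+1)Nn\ln n}.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Let $G$ be the set of slots $N<t\le n$ with $Y_t<1$ and
$\Delta_{\xa(t)}>0$. Since $\one\{Y_t\ge1\}\le Y_t$,
\eqref{eq:sumY} shows that the other slots contribute at most
$(N+2\sqrt N)\Delta_{\max}$ to~\eqref{eq:regret}.

Put $D=\sum_{t\in G}\Delta_{\xa(t)}$, and let $b_i$ be the number of
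$t\in G$ with $i\in\xA_t$. Summing~\eqref{eq:gap} over $G$, and using
again that the values of $m_i$ are distinct, we obtain
\[
 D\le w\sum_{i\in I}\sum_{s=1}^{b_i}s^{-1/2}
 \le2w\sum_{i\in I}\sqrt{b_i}.
\]
Each slot of $G$ is counted in at most $L$ of the $b_i$, and its gap
is at least $\delta_i$ for each of them. Hence
$\sum_{i\in I}\delta_ib_i\le LD$ and $\sum_{i\in I}b_i\le Ln$. The
Cauchy--Schwarz inequality now gives
\[
 D^2\le4w^2LD\sum_{i\in I}\delta_i^{-1}
 \quad\text{and}\quad
 D^2\le4w^2NLn .
\]
Thus $D\le B_1$ and $D\le B_2$.
\end{IEEEproof}

\begin{remark}
Both proofs hold with the factor $L+1$ replaced by any $\alpha\ge2$,
in the bonus and in the bounds. For $\alpha=2$ and binary arms,
$B_1=32L\sum_{i\in I}(\ln n)/\delta_i$. This is
$O(LN\ln n/\Delta_{\min})$, the order shown in~\cite{Kveton} to be
optimal in the worst case.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

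The regret bound of Gai, Krishnamachari and Jain follows from one
exponential moment and the pointwise inequality~\eqref{eq:key}. No
auxiliary counters, re-indexed samples, Chernoff--Hoeffding bounds or
union bounds over sample sizes are needed.

Lemma~\ref{lem:moment} holds for every sampling rule that has observed
each variable at least once. It may therefore also shorten the
analysis of distributed policies and of policies for nonlinear
rewards, which we leave for future work.

\end{document}
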